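\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,array,float,amsmath,amsthm,amssymb}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{A Near-Optimal Privacy Mechanism Design\\for Structured Matrix-Valued Queries in Every Error Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanism for a matrix-valued query is typically given three things: a norm in which the query has low sensitivity, a set that contains its answers, and a norm in which the error is judged. We determine, up to logarithmic factors in the matrix size, the smallest error that this information permits under concentrated differential privacy. The query may be nonlinear, the set may be any symmetric convex set, and the error norm is arbitrary. The sensitivity may be measured in any norm with a small Markov type 2 constant, which includes the Frobenius, spectral and entrywise maximum norms. In this generality the packing lower bound is tight. It is attained by a new mechanism that adds Gaussian noise to adaptively chosen nonlinear features of the answer. For Frobenius sensitivity, i.i.d. Gaussian noise followed by post-processing is already optimal up to one logarithm. For spectral sensitivity, additive Gaussian noise can lose a polynomial factor whatever its covariance. As an application, the mean of a matrix-valued function of spectral norm at most one on a universe $\X$ can be released with spectral error $\alpha$ from $\tilde O(\sqrt{\log|\X|}/\alpha^2)$ records. This is the optimal rate for scalar counting queries, and the matrix size enters only through logarithms.
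\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} is most often achieved by perturbing the answer to a query. The Laplace and Gaussian mechanisms need only a bound on the sensitivity, so they apply to any function of the data. Many of the functions that analysts care about are matrices, such as covariances, kernels, Hessians and graph Laplacians. About such a function we usually know more than its sensitivity. Its value may have bounded trace, or be an average of matrices from a known family. The analyst also has a preferred measure of error, which is often not the Frobenius norm.

Chanyaswad, Dytso, Poor and Mittal \cite{mvg} asked how a general-purpose mechanism should use this knowledge. They proposed the Matrix-Variate Gaussian (MVG) mechanism, which chooses the covariance of the noise so that the important directions are perturbed less, and they optimized within that family. This leaves the underlying question open:
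\begin{quote}
\emph{Given the sensitivity of a query, the structure of its answers and the measure of error, what is the smallest error that any private mechanism can guarantee, and which mechanism attains it?}
\end{quote}
Later work has largely answered this question when the answers are unconstrained. It has also given strong results for linear queries with Euclidean or entrywise error. To our knowledge, no general answer was available when a constraint is combined with another error norm, even the spectral norm.

In this work, we give such an answer under $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) \cite{bs}. Let $K$ be the unit ball of the sensitivity norm, and let $T$ be the set of possible answers. A private mechanism can reveal only about $\rho r^2$ bits about an answer that is already known up to distance $r$ in the sensitivity norm. Its error is therefore at least of the order of
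\begin{equation}\label{eq:Delta}
\Delta(\rho)=\sup_{s=1,2,\dots} e_s\bigl(T\cap\sqrt{s/\rho}\,K\bigr),
\end{equation}
where $e_s(A)$ is the smallest radius for which $2^s$ balls of the error norm cover $A$. This is the familiar packing bound. Our main theorem is that it can be attained.

The mechanism that attains it keeps one idea of \cite{mvg}, which is to spend the privacy budget where it is most informative. However, it adds the noise to nonlinear features of the matrix, and it chooses them afresh after every measurement. The analysis rests on a dichotomy. Either some low-sensitivity feature reveals the missing information quickly, or there is a Markov chain that forgets this information while moving only a short distance. In the second case, the missing information has a shorter description.

Our contributions are the following.
\begin{itemize}
\item We prove that $\Delta(\rho)$ is the optimal error up to a factor $O(M\log^4N)$, for every symmetric convex $T$ and every error norm (Theorem~\ref{thm:main}). Here $N$ is the number of matrix entries, and $M$ is the Markov type 2 constant of the sensitivity norm. We have $M=O(\sqrt{\log N})$ for all Schatten and entrywise $p$-norms with $2\le p\le\infty$.
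\item For Frobenius sensitivity, which is the setting of \cite{mvg}, we prove that i.i.d. Gaussian noise with post-processing is within $O(\log N)$ of every mechanism (Theorem~\ref{thm:frob}).
\item We show that additive Gaussian noise can be polynomially suboptimal for spectral sensitivity. We also show that the packing bound is not tight for Schatten sensitivity with $p<2$ (Section~\ref{sec:compare}).
\item We extend the optimal rate for counting queries to matrix-valued statistical queries with spectral error. At constant accuracy, the bound is nearly optimal for each such query (Theorem~\ref{thm:sq}).
\end{itemize}
These results concern accuracy alone. We make no claim of computational efficiency.

\section{Prior Works}

We divide the earlier mechanisms according to whether they use the range of the query. We then describe the tools that we borrow.

\subsection{Mechanisms that Shape the Noise}

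Hardt and Talwar \cite{ht} related the optimal noise under pure privacy to volumes of the sensitivity set. Nikolov, Talwar and Zhang \cite{ntz} and Edmonds, Nikolov and Ullman \cite{enu} showed that correlated Gaussian noise is nearly optimal for linear queries on large datasets. Nikolov and Tang \cite{nt} proved its near-optimality among unbiased mechanisms for $\ell_p$ error, and Wei et al. \cite{wbp} studied its asymptotic optimality among additive noises. Dadush et al. \cite{dntt} compared the best enclosing ellipsoid with a volume bound in an arbitrary norm. In these optimality results, constraints on the answer play no role.

\subsection{Mechanisms that Use the Range}

\subsubsection{Euclidean Error}

The projection mechanism \cite{ntz} adds Gaussian noise and projects onto the feasible set. B\l{}asiok et al. \cite{bbns} combined it with chaining, and showed that packing bounds are tight under zCDP for each workload of bounded linear queries at constant accuracy. In statistics, Neykov \cite{neykov} expressed the Euclidean minimax risk of a convex-constrained Gaussian mean through local entropy. His theorem essentially settles our question when both norms are Euclidean.

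\subsubsection{Entrywise Error}

The median mechanism \cite{rr}, boosting for queries \cite{drv} and private multiplicative weights \cite{hr} repeatedly find a coordinate that is answered badly and measure it. The method of \cite{drv} allows nonlinear queries, and \cite{bbns} extends its constant-accuracy result to entrywise error up to a logarithm. Finding the coordinate costs the logarithm of the number of coordinates. For the spectral norm of a $d\times d$ matrix there are $2^{\Theta(d)}$ relevant directions, so this cost becomes polynomial in $d$.

\subsubsection{Pure Privacy}

The exponential mechanism over small databases \cite{blr} applies in any norm. Sharper rates are now known for Euclidean error \cite{jl} and for entrywise error \cite{fitz,zou}. Under pure privacy, the number of records must in general be linear in $\log|\X|$.

\subsection{Tools from Metric Geometry}

Markov type was introduced by Ball \cite{ball}. Semidefinite duality between Lipschitz maps of large variance and rapidly mixing chains appears in \cite{sbxd,naor14}. Naor \cite{naor17} showed that a spectral gap controls vector-valued variance in any $N$-dimensional norm, with a loss logarithmic in $N$. Andoni et al. \cite{annrw} applied this to nearest neighbor search. We take from these works the duality and the observation that $O(\log N)$ contractions in a Euclidean norm suffice in every norm. Bounding the total information gained from weak Gaussian observations is standard in stochastic localization \cite{eam}.

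Our addition is an iteration that connects three unrelated objects: the sensitivity norm, the constraint and the error norm. It alternates these tools with quantization in such a way that the errors of different scales add rather than multiply.

\section{Background}

\subsection{Structured Matrix-Valued Query}

We identify $d_1\times d_2$ matrices with $\R^N$, where $N=d_1d_2$. We fix a \emph{sensitivity norm} $\|\cdot\|_K$ with unit ball $K$, an \emph{error norm} $\|\cdot\|_L$, and a compact convex \emph{structure set} $T$ with $T=-T\ne\{0\}$. Two datasets $X,X'\in\X^n$ are neighbors if they differ in one record.

\begin{defn}
The class $\mathcal Q(T,K)$ consists of all functions $f:\X^n\to T$, for any $\X$ and $n$, such that $\|f(X)-f(X')\|_K\le1$ for all neighbors $X,X'$. The \emph{error} of an algorithm $\mathcal A$ on $f$ is $\sup_X\E\|\mathcal A(X)-f(X)\|_L$.
\end{defn}

We write $|\cdot|$ for a Euclidean norm and $\Var(Z)=\E|Z-\E Z|^2$. Entropy $H$ and mutual information $I$ are in nats. The letter $C$ denotes universal constants.

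\subsection{Concentrated Differential Privacy}

\begin{defn}[\cite{bs}]
An algorithm $\mathcal A$ is $\rho$-zCDP if $D_\gamma(\mathcal A(X)\,\|\,\mathcal A(X'))\le\gamma\rho$ for all neighbors $X,X'$ and all $\gamma>1$, where $D_\gamma$ is the R\'enyi divergence.
\end{defn}

We use the following facts from \cite{bs}. Adding standard Gaussian noise to a function of Euclidean sensitivity $a$ is $(a^2/2)$-zCDP. The parameters add under adaptive composition, and post-processing is free. On datasets that differ in $k$ records, the outputs have Kullback--Leibler (KL) divergence at most $\rho k^2$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.

\subsection{Markov Type}

\begin{defn}[\cite{ball}]
The \emph{Markov type 2 constant} of $\|\cdot\|_K$ is the least $M$ such that
\[
\E\|\xi_t-\xi_0\|_K^2\le M^2\,t\;\E\|\xi_1-\xi_0\|_K^2
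\]
for every $t\ge1$ and every stationary reversible Markov chain $(\xi_t)$ on a finite subset of $\R^N$.
\end{defn}

Always $M\ge1$. Naor, Peres, Schramm and Sheffield \cite{npss} proved that $M\le4S$ whenever $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2S^2\|y\|^2$ for all $x,y$. The entrywise and Schatten $p$-norms with $2\le p<\infty$ satisfy this inequality with $S=\sqrt{p-1}$ \cite{bcl}. For $p>2+\ln N$, including $p=\infty$, they are within a constant factor of the norm with exponent $2+\ln N$. Hence $M\le C\sqrt{\ln(2N)}$ for all $2\le p\le\infty$.

\subsection{Relevant Theorems}

We recall four standard facts.

\begin{lem}[John \cite{john}]\label{lem:john}
There is a Euclidean norm on $\R^N$ with $\|x\|_K\le|x|\le\sqrt N\|x\|_K$ for all $x$.
\end{lem}

\begin{lem}[Fano and Bretagnolle--Huber, see \cite{tsy}]\label{lem:test}
Let $J\ge2$ distributions have pairwise KL divergences at most $a$. Given a sample from a uniformly chosen one, every decoder misidentifies it with probability at least
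\[
\max\Bigl\{1-\frac{a+\ln2}{\ln J},\ \frac{\exp(-a)}4\Bigr\}.
\]
\end{lem}

We call $Z$ \emph{$\sigma^2$-subgaussian} if $\E\exp\langle\lambda,Z-\E Z\rangle\le\exp(\sigma^2|\lambda|^2/2)$ for all $\lambda$.

\begin{lem}[cf. \cite{rz}]\label{lem:transport}
If $Z$ is $\sigma^2$-subgaussian and $W$ takes finitely many values, then
\[
\Var(\E[Z\mid W])\le2\sigma^2I(W;Z)\le2\sigma^2H(W).
\]
\end{lem}
\begin{proof}
Let $z_w=\E[Z\mid W=w]-\E Z$. By the Donsker--Varadhan inequality, the KL divergence of the law of $Z$ given $W=w$ from the law of $Z$ is at least $\langle\lambda,z_w\rangle-\sigma^2|\lambda|^2/2$. Take $\lambda=z_w/\sigma^2$ and average over $w$.
\end{proof}

\begin{lem}[Minimax principle]\label{lem:minimax}
Consider a family of procedures with finite nonnegative risks on a finite set $\Theta$. Suppose that for each prior of full support, some member has average risk at most $B$. Then for each $B'>B$, some finite mixture of members has risk less than $B'$ at every point.
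\end{lem}
\begin{proof}
Otherwise the convex hull of the risk vectors is disjoint from $\{x:\max_\theta x_\theta<B'\}$. A separating hyperplane gives a prior under which every member has average risk at least $B'$. Mixing in a small amount of the uniform prior gives a contradiction.
\end{proof}

\section{AFG Mechanism: Optimal Error for a Structured Query}

\subsection{Definitions}

\begin{defn}[Gaussian protocol]
Let $\Theta\subset T$ be finite. A \emph{feature} is a map $\phi$ from $\Theta$ to a Euclidean space with $|\phi(\theta)-\phi(\theta')|\le\|\theta-\theta'\|_K$ for all $\theta,\theta'$. On input $\theta$, a \emph{Gaussian protocol} releases finitely many measurements
\[
Y_j=\sqrt{\eta_j}\,\phi_j(\theta)+G_j .
\]
The $G_j$ are independent standard Gaussian vectors, the numbers $\eta_j>0$ are fixed, and each feature $\phi_j$ is determined by the earlier measurements. The \emph{precision} of the protocol is $\sum_j\eta_j$.
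\end{defn}

\begin{defn}[AFG mechanism]
An \emph{Adaptive Feature Gaussian (AFG) mechanism} rounds $f(X)$ to a point $\theta\in\Theta$ with $\|\theta-f(X)\|_K\le1/2$. It draws a Gaussian protocol of precision at most $\rho/2$ independently of the data, runs it on $\theta$, and outputs a function of the transcript.
\end{defn}

The rounded answers on neighboring datasets are at $K$-distance at most 2, so measurement $j$ is $2\eta_j$-zCDP. By composition, \emph{every AFG mechanism is $\rho$-zCDP for every $f\in\mathcal Q(T,K)$}. Table~\ref{tab:not} collects the notation for our main result.

\begin{table}
\centering
\begin{tabular}{|c|l|}
\hline
$T$, $\|\cdot\|_K$, $\|\cdot\|_L$ & structure set, sensitivity norm, error norm\\\hline
$N$ & number of matrix entries\\\hline
$\ell$ & $\lceil2\log_2(2N)\rceil$\\\hline
$M$ & Markov type 2 constant of $\|\cdot\|_K$\\\hline
$e_s(A)$ & least radius for which $2^s$ closed $L$-balls cover the compact set $A$\\\hline
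$\Delta(\rho)$ & $\sup_{s\ge1}e_s(T\cap\sqrt{s/\rho}\,K)$, over integers $s$\\\hline
\end{tabular}
\caption{Notation for the error analysis.\label{tab:not}}
\end{table}

\begin{thm}\label{thm:main}
Let $0<\rho\le1$. For every structure set and every pair of norms, the following hold.
\begin{enumerate}
\item[(a)] There is an $f\in\mathcal Q(T,K)$ on which every $\rho$-zCDP algorithm has error at least $10^{-4}\Delta(\rho)$.
\item[(b)] There is one AFG mechanism whose error on every $f\in\mathcal Q(T,K)$ is at most $90\,M\ell^4\,\Delta(\rho)$.
\end{enumerate}
\end{thm}

The algorithms in (a) may depend on $f$ and may read the whole dataset. The mechanism in (b) sees only $f(X)$. Part (a) is the packing argument of \cite{ht,bs}, and part (b) is the new statement. We first record what the definition of $\Delta$ provides.

\begin{lem}[Quantization]\label{lem:quant}
Let $0<\kappa\le\rho$.
\begin{enumerate}
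\item[(i)] $\Delta(\kappa)\le\sqrt{\rho/\kappa}\,\Delta(\rho)$.
\item[(ii)] Every $v\in T$ satisfies $\|v\|_L\le2\Delta(\kappa)(1+\sqrt\kappa\|v\|_K)$. In particular, $\Delta(\kappa)>0$.
\item[(iii)] There is a Borel map $q$ on $T$, with finitely many values, whose level sets each lie in an $L$-ball of radius $\Delta(\kappa)$. If $v\in T$ is random with $\E\|v\|_K^2\le r^2$ and $\kappa r^2\ge1$, then $H(q(v))\le3\kappa r^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) holds because $T\cap\lambda rK\subset\lambda(T\cap rK)$ for $\lambda\ge1$.

For (ii), let $v'=v/(1+\sqrt\kappa\|v\|_K)$. The segment $[-v',v']$ lies in $T\cap\kappa^{-1/2}K$, so two $L$-balls of radius $\Delta(\kappa)$ cover it. Hence $\|v'\|_L\le2\Delta(\kappa)$.

For (iii), fix for each $s$ a cover of $T\cap\sqrt{s/\kappa}\,K$ by $2^s$ balls of radius $\Delta(\kappa)$. Put $s(v)=\max\{1,\lceil\kappa\|v\|_K^2\rceil\}$. Let $q(v)=(s(v),i)$, where $i$ indexes the first ball of cover $s(v)$ that contains $v$. Give the label $(s,i)$ the weight $4^{-s}$. These weights sum to at most one, so
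\[
H(q(v))\le(\ln4)\,\E s(v)\le(\ln4)(1+\kappa r^2)\le3\kappa r^2.\qedhere
\]
\end{proof}

Balls are convex. Averaging a random $v\in T$ within the level s of $q$ therefore moves it by at most $2\Delta(\kappa)$ in the error norm.

\subsection{Lower Bound for All Mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\Delta=\Delta(\rho)$. Choose $s$ with $e_s(T\cap rK)>\Delta/2$, where $r=\sqrt{s/\rho}$. Let $P$ be a maximal subset of $T\cap rK$ with pairwise $L$-distances greater than $\Delta/2$. The balls of radius $\Delta/2$ around $P$ form a cover, so $|P|>2^s$.

Take the universe $P/8$, let $n=\lceil r/4\rceil$, and let $f$ be the mean of the records. Its values lie in $T$ and its sensitivity is at most $r/(4n)\le1$. Consider the $|P|$ datasets in which all records are equal. Their answers are more than $\Delta/16$ apart. Their output distributions have pairwise KL divergence at most $\rho n^2\le s/8+2$.

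Decode the output to the nearest of these answers. Apply Lemma~\ref{lem:test}, using the first bound if $s\ge16$ and the second otherwise. The decoder errs with probability at least $\exp(-4)/4>1/220$. Whenever it errs, the output is at distance at least $\Delta/32$ from the truth. The error is thus at least $\Delta/7040$.
\end{proof}

\begin{rem}[Positive semi-definite queries]
Suppose that $\|\cdot\|_K$ is unitarily invariant and that $T$ consists of the symmetric matrices in a ball of a unitarily invariant norm. Each matrix of $T\cap rK$ is then the difference of its positive and negative parts, and both lie in $T\cap rK$. So the positive semi-definite matrices of $T\cap rK$ contain more than $2^{s/2}$ points at pairwise distance greater than $\Delta/4$. The proof applies to these points with different constants. Thus Theorem~\ref{thm:main} also determines the optimal error for classes such as the positive semi-definite queries of bounded trace.
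\end{rem}

\subsection{Error Analysis for General Sensitivity Norms}

Let $\mu$ be a distribution of full support on a finite set $\Theta\subset T$, and let $W$ be a function on $\Theta$. We think of $W$ as the information that we currently want. Let $\Pi$ denote conditional expectation given $W$, which is an orthogonal projection of $L^2(\mu)$. Define
\begin{equation}\label{eq:rate}
R(\mu,W)=\max\{\Var_\mu(\Pi\phi):\ \phi\text{ is a feature}\}.
\end{equation}
The next lemma shows that measurements make $R$ small. The lemma after it shows what a small $R$ implies. All choices below solve finite-dimensional semialgebraic problems, so they can be made Borel functions of the transcript.

\begin{lem}[Measurement]\label{lem:measure}
Let $\theta$ be drawn from a known prior of full support on $\Theta$, and suppose that a Gaussian protocol has been run. Let $W$ be a finite-valued function of $\theta$ and of the transcript so far. For each $\tau>0$, the protocol can be continued with additional precision at most $\tau$ so that the resulting posterior $\mu$ satisfies
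\[
\E R(\mu,W)\le4H(W)/\tau .
\]
\end{lem}
\begin{proof}
Let $D$ be the $K$-diameter of $\Theta$. Choose $J$ so large that $\eta=\tau/J$ satisfies $\eta D^2\le1$. Make $J$ measurements of precision $\eta$. In measurement $j$, use a maximizer $\phi_j$ of \eqref{eq:rate} for the current posterior $\mu_j$. All posteriors have full support.

Condition on the past. By Hoeffding's lemma, $\phi_j(\theta)$ is $(D^2/4)$-subgaussian, so $Y_j$ is 2-subgaussian. Lemma~\ref{lem:transport}, averaged over the past, gives
\[
\eta\,\E R(\mu_j,W)\le4\,I(W;Y_j\mid\text{past}).
\]
By the chain rule, the right sides sum to at most $4H(W)$. Hence some $j$ has $\E R(\mu_j,W)\le4H(W)/\tau$. Stop just before that measurement. The index $j$ depends on the prior and on the design of the protocol, but not on the data.
\end{proof}

\begin{lem}[Forgetting]\label{lem:forget}
There is a Markov kernel $Q$ on $\Theta$, reversible with respect to $\mu$, with the following properties.
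\begin{enumerate}
\item[(i)] If $\theta\sim\mu$ and $\theta'\sim Q(\theta,\cdot)$, then $\E\|\theta-\theta'\|_K^2\le2M^2R(\mu,W)$.
\item[(ii)] For every function $g$ from $\Theta$ to a Euclidean space, $\Var_\mu(Q\Pi g)\le\frac14\Var_\mu(g)$.
\end{enumerate}
\end{lem}
\begin{proof}
Problem \eqref{eq:rate} is a semidefinite program in the Gram matrix of $\phi$, with one linear inequality for each unordered pair of points. Its value is finite, and a small multiple of the identity is strictly feasible. By strong duality, there are weights $w_{\theta\theta'}\ge0$ on the unordered pairs such that
\[
\sum_{\{\theta,\theta'\}}w_{\theta\theta'}\|\theta-\theta'\|_K^2=R(\mu,W)
\]
and, for all real functions $g$,
\begin{equation}\label{eq:dual}
\Var_\mu(\Pi g)\le\mathcal E(g):=\sum_{\{\theta,\theta'\}}w_{\theta\theta'}\bigl(g(\theta)-g(\theta')\bigr)^2 .
\end{equation}

Choose a positive integer $t$ with $t\mu(\theta)\ge2\sum_{\theta'}w_{\theta\theta'}$ for all $\theta$. Let $A$ be the kernel that moves from $\theta$ to $\theta'\ne\theta$ with probability $w_{\theta\theta'}/(t\mu(\theta))$, and otherwise stays. It is reversible with respect to $\mu$ and stays with probability at least $1/2$. So $A$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$. Moreover, $\mathcal E(g)=t\langle g,(I-A)g\rangle_\mu$. Put $Q=A^t$.

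One stationary step of $A$ has mean squared $K$-length $2R(\mu,W)/t$. The definition of $M$ now gives (i).

For (ii), let $g$ be real with mean zero. By \eqref{eq:dual},
\[
\Var_\mu(\Pi Qg)\le\mathcal E(Qg)=t\langle g,A^{2t}(I-A)g\rangle_\mu\le\tfrac14\Var_\mu(g),
\]
since $t(1-x)x^{2t}\le t(1-x)\exp(-2t(1-x))<1/4$ on $[0,1]$. Both $\Pi$ and $Q$ preserve the mean-zero subspace. On that subspace $\Pi Q$ has norm at most $1/2$, and so does its adjoint $Q\Pi$. Apply this to each coordinate of a centered vector-valued function.
\end{proof}

Algorithm~\ref{alg:afg} combines the two lemmas. It maintains a public center $c$ and a public function $v:\Theta\to T$ such that $c+2v(\theta)$ is close to $\theta$ in the error norm. Each phase halves the bound on the size of $v(\theta)$ in the sensitivity norm. The operators $Q$ and $\Pi$ act on public functions, and the data are accessed only through measurements.

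\begin{algorithm}
\textbf{Input:} (a) the rounded answer $\theta\in\Theta$; (b) a prior of full support on $\Theta$; (c) the parameters $\kappa=\rho/(50M^2\ell^4)$ and $\tau=24M^2\ell^2\kappa$; (d) the map $q$ of Lemma~\ref{lem:quant} and the Euclidean norm of Lemma~\ref{lem:john}.
\begin{enumerate}
\item Measure the feature $\theta/\sqrt N$ with precision $\kappa$, which gives $\theta+\sqrt{N/\kappa}\,G$ after rescaling. Let $c$ be its Euclidean projection onto $T$. Set $v=(\id-c)/2$ and $r=N/\sqrt\kappa$.
\item \textbf{while} $\kappa r^2\ge1$:
\begin{enumerate}
\item Set $u=\id$, the inclusion of $\Theta$ in $T$.
\item \textbf{repeat} $\ell$ times:
\begin{enumerate}
\item Put $W=q\circ v$ and make the measurements of Lemma~\ref{lem:measure}.
\item Form $\Pi$ and the kernel $Q$ of Lemma~\ref{lem:forget} for the new posterior.
\item Update $u\leftarrow Qu$ and $v\leftarrow Q\Pi v$.
\end{enumerate}
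\item Add twice the posterior mean of $v$ to $c$. Then set $v\leftarrow(\id-u)/2$ and $r\leftarrow r/2$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $c$.
\caption{The Gaussian protocol for a given prior.\label{alg:afg}}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose a finite $\Theta\subset T$ such that every point of $T$ can be rounded to $\Theta$ with $K$-error at most $1/2$ and $L$-error at most $\Delta(\rho)$. We first analyze Algorithm~\ref{alg:afg} when $\theta$ is drawn from its prior. Expectations are over $\theta$ and the transcript, and functions on $\Theta$ are evaluated at $\theta$. Write $\Delta_\kappa=\Delta(\kappa)$. At the start of each phase we will have
\begin{equation}\label{eq:inv}
v(\Theta)\subset T,\qquad\E\|v\|_K^2\le r^2,\qquad\E\|\theta-c-2v\|_L\le\beta .
\end{equation}

\emph{The initial estimate.} Projection onto $T$ does not increase the Euclidean distance to $\theta$. Hence $\E\|\theta-c\|_K^2\le\E|\theta-c|^2\le N^2/\kappa$. Since $T$ is symmetric and convex, \eqref{eq:inv} holds with $\beta=0$.

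\emph{One phase.} Assume \eqref{eq:inv} with $1\le\kappa r^2\le N^2$. Let $u_i,v_i$ be the functions after $i$ repetitions of step 2(b), and let $\F_i$ be the transcript at that time. Thus
\[
u_0=\id,\qquad v_0=v,\qquad u_{i+1}=Q_iu_i,\qquad v_{i+1}=Q_i\Pi_iv_i .
\]
Both $Q_i$ and $\Pi_i$ are averaging operators that preserve the posterior given $\F_{i+1}$. Consequently all $u_i$ and $v_i$ take values in $T$. By Jensen's inequality, neither operator increases the expectation of a norm or of a squared norm. In particular, $\E\|v_i\|_K^2\le r^2$ for all $i$, so $H(q(v_i))\le3\kappa r^2$. Lemmas~\ref{lem:measure} and~\ref{lem:forget}(i), with Jensen's inequality, then give
\begin{equation}\label{eq:move}
\E\|\id-Q_i\,\id\|_K^2\le2M^2\cdot\frac{12\kappa r^2}{\tau}=\frac{r^2}{\ell^2}.
\end{equation}
We follow three quantities through the phase.

\emph{The first quantity: the displacement.} We have
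\[
\id-u_{i+1}=(\id-Q_i\,\id)+Q_i(\id-u_i).
\]
By \eqref{eq:move} and Minkowski's inequality, each repetition increases the root mean square of $\|\id-u_i\|_K$ by at most $r/\ell$. Therefore
\begin{equation}\label{eq:one}
\E\|\theta-u_\ell\|_K^2\le r^2 .
\end{equation}

\emph{The second quantity: the approximation error.} We have
\[
u_{i+1}-c-2v_{i+1}=Q_i(u_i-c-2v_i)+2Q_i(v_i-\Pi_iv_i).
\]
The operator $\Pi_i$ averages $v_i$ within level sets of $q$, so $\|v_i-\Pi_iv_i\|_L\le2\Delta_\kappa$ pointwise. Therefore
\begin{equation}\label{eq:two}
\E\|u_\ell-c-2v_\ell\|_L\le\beta+4\ell\Delta_\kappa .
\end{equation}

\emph{The third quantity: the posterior variance.} Lemma~\ref{lem:forget}(ii) and the law of total variance give
\[
\E\Var(v_{i+1}\mid\F_{i+1})\le\tfrac14\E\Var(v_i\mid\F_{i+1})\le\tfrac14\E\Var(v_i\mid\F_i).
\]
Initially $\E|v_0|^2\le Nr^2\le N^3/\kappa$. As $4^\ell\ge N^3$, we get $\E\Var(v_\ell\mid\F_\ell)\le1/\kappa$. The vector $z=(v_\ell-\E[v_\ell\mid\F_\ell])/2$ thus lies in $T$ and satisfies $\E\|z\|_K\le1/(2\sqrt\kappa)$. By Lemma~\ref{lem:quant}(ii),
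\begin{equation}\label{eq:three}
\E\|z\|_L\le3\Delta_\kappa .
\end{equation}

\emph{The three quantities combined.} The phase ends with $c'=c+2\E[v_\ell\mid\F_\ell]$ and $v'=(\id-u_\ell)/2$. The function $v'$ takes values in $T$, and
\[
\theta-c'-2v'=(u_\ell-c-2v_\ell)+4z .
\]
By \eqref{eq:one}--\eqref{eq:three}, the pair $(c',v')$ satisfies \eqref{eq:inv} with $r/2$ in place of $r$ and $\beta+(4\ell+12)\Delta_\kappa$ in place of $\beta$.

\emph{All phases combined.} There are at most $\lfloor\log_2N\rfloor+1\le\ell$ phases. The total precision is therefore at most $\kappa+\ell^2\tau\le25M^2\ell^4\kappa=\rho/2$. At the end $\kappa r^2<1$, so Lemma~\ref{lem:quant}(ii) gives $\E\|2v\|_L\le8\Delta_\kappa$. Using $\ell\ge2$ and Lemma~\ref{lem:quant}(i), we obtain
\[
\E\|\theta-c\|_L\le\bigl(\ell(4\ell+12)+8\bigr)\Delta_\kappa\le12\ell^2\Delta_\kappa\le85\,M\ell^4\Delta(\rho).
\]

\emph{Removing the prior.} For each prior, Algorithm~\ref{alg:afg} is a Gaussian protocol of precision at most $\rho/2$ on every input, and its output is bounded. By Lemma~\ref{lem:minimax}, a finite mixture of these protocols has expected error less than $86M\ell^4\Delta(\rho)$ at every $\theta\in\Theta$. Rounding adds at most $\Delta(\rho)$.
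\end{proof}

\begin{rem}
It is tempting to use one kernel per phase and to sum a geometric series in $Q\Pi$, as one does for nonlinear spectral gaps. That argument multiplies the inherited error $\beta$ by $O(\log N)$ in every phase, and the total loss is superpolynomial. Algorithm~\ref{alg:afg} instead quantizes and measures again before each contraction. The inherited error is then only averaged, which is why $\beta$ has coefficient one in \eqref{eq:two}.
\end{rem}

\subsection{Error Analysis for Frobenius Sensitivity}

When the sensitivity norm is Euclidean, one measurement of the identity feature suffices, and the loss is smaller.

\begin{thm}\label{thm:frob}
Let $\|\cdot\|_K=|\cdot|$ be the Frobenius norm, let $\sigma^2=1/(2\rho)$, and let $G$ have i.i.d. standard Gaussian entries. There is a map $g:\R^N\to T$ such that
\[
\sup_{\theta\in T}\E\|g(\theta+\sigma G)-\theta\|_L\le45\log_2(2N)\,\Delta(\rho).
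\]
For $\rho\le1$, the $\rho$-zCDP mechanism $g(f(X)+\sigma G)$ is therefore optimal for $\mathcal Q(T,K)$ up to a factor $O(\log 2N)$.
\end{thm}
\begin{proof}
Fix a finitely supported prior on $T$. Put $Y=\theta+\sigma G$ and $v_0=(\theta-\E[\theta\mid Y])/2$. This vector lies in $T$ and has mean zero.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$. Then $G'=(Y-\theta')/\sigma$ is also standard Gaussian, and $v_0$ is the conditional expectation of $\sigma(G'-G)/2$ given $(\theta,Y)$. By convexity,
\[
\E\exp\langle\lambda,v_0\rangle\le\tfrac12\E\exp\langle\lambda,\sigma G'\rangle+\tfrac12\E\exp\langle\lambda,-\sigma G\rangle=\exp(\sigma^2|\lambda|^2/2).
\]
So $v_0$ is $\sigma^2$-subgaussian, and $\E|v_0|^2\le N\sigma^2$.

Take $q$ from Lemma~\ref{lem:quant} with $\kappa=\rho/12$, and define $v_{j+1}=\E[v_j\mid q(v_j)]$. Each $v_j$ lies in $T$, has mean zero, and is $\sigma^2$-subgaussian by Jensen's inequality. Also, $\|v_j-v_{j+1}\|_L\le2\Delta(\kappa)$. If $\E|v_j|^2\le r^2$ with $\kappa r^2\ge1$, then Lemma~\ref{lem:transport} gives
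\[
\E|v_{j+1}|^2\le2\sigma^2\cdot3\kappa r^2=r^2/4 .
\]
Initially $\kappa r^2=N/24$. After $J\le\lceil\log_4N\rceil$ steps we thus have $\kappa\E|v_J|^2\le1$, and so $\E\|v_J\|_L\le4\Delta(\kappa)$. It follows that
\[
\E\|\theta-\E[\theta\mid Y]\|_L\le(4J+8)\Delta(\kappa)\le42\log_2(2N)\Delta(\rho).
\]

Apply Lemma~\ref{lem:minimax} on a fine finite net of $T$. Replace the resulting mixture of posterior means by its average, which does not increase the risk. The laws of $Y$ at two points $\theta_1,\theta_2$ are within total variation distance $|\theta_1-\theta_2|/(2\sigma)$. The risks of all $T$-valued estimators therefore share one Lipschitz constant, and a sufficiently fine net gives the bound on all of $T$.
\end{proof}

\begin{rem}
Theorems~\ref{thm:main}(a) and~\ref{thm:frob} also have a statistical meaning. Up to a factor $O(\log 2N)$, the quantity $\Delta(1/(2\sigma^2))$ is the minimax risk for estimating a Gaussian mean in any symmetric convex set under any norm. The restriction $\rho\le1$ is removed by rescaling $T$ and $\sigma$ together.
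\end{rem}

\subsection{Comparative Analysis}\label{sec:compare}

Under Frobenius sensitivity, Theorem~\ref{thm:frob} shows that directional noise gains at most a logarithmic factor in worst-case error over i.i.d. noise with good post-processing. Under spectral sensitivity, even the best covariance can be far from optimal. In the first two examples below the matrices are $d\times d$, and in all three $\rho=1$.

\begin{example}[Additive Gaussian noise is not enough]
Let both norms be spectral, and let $T$ be the set of diagonal matrices with $\sum_j|\theta_{jj}|\le d$. Rounding the entries toward zero to multiples of $d/k$ gives a cover of radius $d/k$ with at most $(2d+1)^k$ points. Hence
\[
\Delta(1)\le\sup_s\min\Bigl\{\sqrt s,\ \frac{2d\log_2(2d+1)}s\Bigr\}\le\bigl(2d\log_2(2d+1)\bigr)^{1/3},
\]
and the AFG mechanism has error $\tilde O(d^{1/3})$.

Now suppose that $f(X)+Z$ is 1-zCDP for all $f\in\mathcal Q(T,K)$, where $Z$ is Gaussian with nonsingular covariance $\Sigma$. This includes MVG noise. Each diagonal sign matrix $z$ lies in $T\cap K$, so privacy forces $\langle z,\Sigma^{-1}z\rangle\le2$. Averaging over the signs shows that some diagonal matrix unit $E_{jj}$ has $\langle E_{jj},\Sigma^{-1}E_{jj}\rangle\le2/d$. The answers $0$ and $\sqrt d\,E_{jj}$ then produce outputs with KL divergence at most one. By Lemma~\ref{lem:test}, every post-processing has worst-case error $\Omega(\sqrt d)$.
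\end{example}

The next two examples use the query that lists $n$ records from $\{\pm1/2\}$ as its entries. By Lemma~\ref{lem:test}, on a uniformly random dataset every 1-zCDP algorithm has expected absolute error $\Omega(1)$ in each of these entries.

\begin{example}[An assumption on $K$ is needed]
Let both norms be Schatten $p$ with $1\le p<2$, and let $T$ be the set of diagonal matrices with entries in $[-1,1]$. Listing $d$ records on the diagonal has sensitivity one and requires error $\Omega(d^{1/p})$. The volumetric covering bound in dimension $d$ gives $\Delta(1)\le\sup_sC\sqrt s\,2^{-s/d}=O(\sqrt d)$. Among Schatten sensitivity norms, the packing bound is thus always tight up to logarithms exactly when $p\ge2$.
\end{example}

\begin{example}[One logarithm is needed]
Split the entries into blocks $\theta^{(1)},\dots,\theta^{(J)}$ of sizes $2,4,\dots,2^J$. Take Frobenius sensitivity, $T=[-1,1]^N$ and $\|\theta\|_L=\sum_j2^{-j/2}|\theta^{(j)}|$. Listing $N$ records requires error $\Omega(1)$ in each summand, and so $\Omega(\log N)$ in total.

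In contrast, $\Delta(1)=O(1)$. To cover $\sqrt s\,K$, discard the blocks with $2^j>s/C$, whose total contribution is $O(1)$. Cover each other block to Euclidean accuracy $2^{3j/2}/s$. For large $C$, these covers together use at most $s$ bits and contribute error at most one. Hence the logarithm in the bound of Theorem~\ref{thm:frob} cannot be removed.
\end{example}

\section{Application to Matrix-Valued Statistical Queries}

Let $A:\X\to\R^{d_1\times d_2}$ satisfy $\|A(x)\|_{\rm op}\le1$, where $\|\cdot\|_{\rm op}$ is the spectral norm. We wish to release $\frac1n\sum_iA(x_i)$ with small spectral error. Diagonal $A$ gives an ordinary workload of counting queries. Let $P(\alpha)$ be the largest number of values of $A$ at pairwise spectral distance greater than $\alpha$. Note that $P(\alpha)\le|\X|$, and that $P(\alpha)$ is finite even when $\X$ is not.

\begin{thm}\label{thm:sq}
Let $0<\alpha,\rho\le1$. There is a $\rho$-zCDP algorithm with expected spectral error at most $\alpha$ whenever
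\[
n\ge C\log^{10}(2N)\,\frac{\sqrt{\log(2P(\alpha/2))}}{\alpha^2\sqrt\rho}.
\]
Conversely, every such algorithm requires $\rho n^2\ge\frac34\ln P(8\alpha)-\ln2$.
\end{thm}
\begin{proof}
Round each $A(x)$, with error at most $\alpha/2$, to a maximal $\alpha/2$-separated set $S$ of values. Let $f$ be half the sum of the rounded matrices. It has spectral sensitivity at most one and takes values in $T=\frac n2\operatorname{conv}(S\cup-S)$. Put $h=\log_2(2|S|)$.

We cover $T$ by Maurey's sampling argument. Given $z\in\operatorname{conv}(S\cup-S)$, draw $k$ independent elements of $S\cup-S$ with mean $z$. For fixed matrices $B_i$ of spectral norm at most one and random signs, $\E\|\sum_{i\le k}\pm B_i\|_{\rm op}\le\sqrt{2k\ln(d_1+d_2)}$ \cite{tropp}. By symmetrization, some realization of the average is within $2\sqrt{2\ln(2N)/k}$ of $z$. There are at most $2^{hk}$ averages. Taking $k=\lfloor s/h\rfloor$ gives
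\[
e_s(T)\le2n\sqrt{h\ln(2N)/s}\,.
\]
For $s<h$ this bound holds trivially. Since also $e_s(\sqrt{s/\rho}\,K)\le\sqrt{s/\rho}$, multiplying the two bounds gives
\[
\Delta(\rho)^2\le2n\sqrt{h\ln(2N)/\rho}\,.
\]
Apply Theorem~\ref{thm:main}(b) with $M\le C\sqrt{\ln(2N)}$, and multiply the output by $2/n$. The error on the rounded mean is at most $C\log^{19/4}(2N)\,(h/\rho)^{1/4}/\sqrt n$. Under the hypothesis, this is at most $\alpha/2$.

For the converse, use the datasets that repeat one member of an $8\alpha$-separated family $n$ times. By Markov's inequality, decoding to the nearest member fails with probability at most $1/4$. Apply Lemma~\ref{lem:test} with $a=\rho n^2$.
\end{proof}

The dependence $\sqrt{\log|\X|}/\alpha^2$ is optimal up to logarithmic factors already for diagonal matrices \cite{buv}. At constant accuracy, Theorem~\ref{thm:sq} shows that the square root of the entropy governs each individual query. This extends the characterization of \cite{bbns} to spectral error.

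For a concrete comparison, let $A$ be a $d\times d$ Lipschitz function of a record in the unit ball of $\R^p$. An example is the Hessian of a smooth loss with $d$ parameters and $p$ features. Take constant privacy parameters and ignore logarithms. The standard bounds are $d/\alpha$ records for the Gaussian mechanism, $p/\alpha^3$ for small databases, and $d\sqrt p/\alpha^2$ for multiplicative weights over a net of directions. Theorem~\ref{thm:sq} needs only $\sqrt p/\alpha^2$.

\section{Discussion and Future Works}

\subsection{The Scope of the Optimality}

Theorem~\ref{thm:main} concerns the class of all queries with a given sensitivity and structure. An individual query may have further properties that make it easier. The upper bound applies to any bounded range through its symmetric convex hull, but we have not proved a matching lower bound for every asymmetric convex range. The upper bound also gives $(\epsilon,\delta)$-differential privacy, whereas the lower bound uses the group privacy of zCDP.

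\subsection{Computation}

Algorithm~\ref{alg:afg} works with distributions on a net whose size can be exponential in $N$. It would be useful to find efficient features for particular norms, above all for the spectral norm in Theorem~\ref{thm:sq}. The best power of the logarithm in Theorem~\ref{thm:main} also remains open.

\section{Conclusion}

We have determined, up to logarithmic factors, how accurately a matrix-valued query can be released under concentrated differential privacy from its sensitivity and a symmetric convex constraint. For Frobenius, spectral and other sensitivity norms of Markov type 2, and for every error norm, the answer is the packing quantity \eqref{eq:Delta}. Gaussian noise attains it. Under Frobenius sensitivity the noise can be added directly to the entries, and in general it is added to adaptively chosen features of the matrix.

\end{document}
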